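# The Bias of Matching on Many Pre-Treatment Outcomes Prior to Difference-in-Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Researchers often match treated and control units on their pre-treatment outcomes before a Difference-in-Differences (DiD) analysis. Existing bias formulas assume that the matches are perfect. They predict a bias of order $1/T$ with $T$ pre-treatment periods, and no bias in the absence of confounding. We determine the bias of the matching algorithms themselves when the numbers of periods and units grow together. In a nonparametric latent factor model, we show that optimal pair matching keeps the least volatile controls at each value of the latent confounder. Its bias is of order $1/\sqrt T$, and we give the constant explicitly. One part of the constant is due to the skewness of the errors and is present even under random assignment. It can produce a significant spurious effect after a balanced pre-treatment period. For nearest neighbor matching with replacement on Gaussian variables, we derive an exact bias formula for every sample size, dimension and quadratic distance. This formula shows that matching acts as ridge regression, with a penalty determined by the logarithm of the number of controls. We use it to find the number of periods that minimizes the bias of Mahalanobis matching. We also give a jackknife that removes the leading bias of pair matching.

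## 1 Introduction

When parallel trends is in doubt, a common remedy is to match each treated unit to a control with a similar outcome history. The history is a noisy measurement of the unobserved confounders, so matching on it should balance them approximately. The noise also causes regression to the mean, which can make matching harmful (Chabé-Ferret, 2015; Daw and Hatfield, 2018).

Ham and Miratrix (2024) quantify these two forces through the *reliability* of the pre-treatment outcomes. Ge and Ham (2025) add formulas for the variance and show that the reliability becomes perfect as the number of periods $T$ grows. In their analysis, the bias decays like $1/T$, and matching on pre-treatment outcomes carries no additional cost in variance. They leave open the extension to nonlinear models and the choice of which periods to match on.

Both papers assume essentially perfect matches. As Ham and Miratrix note, this becomes impractical when $T$ grows. Each additional period measures the confounder better, but it also makes close matches harder to find. The reliability formula accounts only for the first effect.

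The theory of inexact matching does not settle the net effect. It keeps the dimension fixed, both with replacement (Abadie and Imbens, 2006) and without replacement (Abadie and Imbens, 2012; Sävje, 2022; Guo and Rothenhäusler, 2023; Jin, 2026). For Gaussian covariates, Rubin (1980) evaluated the bias reduction of Mahalanobis matching by simulation. The literature on long panels designs new estimators, typically based on denoised distances, and bounds their errors from above (Feng, 2020; Deaner, Hsiang and Zeleneev, 2025; Zhang, 2026). It is known there that Euclidean distance is distorted by heteroscedastic errors. To our knowledge, the bias of ordinary matching on a long history has not been determined even when the errors are homoscedastic.

### 1.1 Our Contributions

Our main contribution is a first-order theory for optimal pair matching without replacement, the algorithm considered by Ge and Ham. We allow nonlinear factor models and non-Gaussian errors. We identify the controls that are selected (Theorem 4.1) and obtain the bias and sampling distribution of the estimator (Theorem 4.2). The leading bias is of order $1/\sqrt T$. Unless its constant vanishes, the usual confidence interval fails whenever the number of periods is at most of the order of the number of units.

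Our second contribution is an exact formula for the bias of nearest neighbor matching with replacement in the Gaussian model (Theorem 3.1). From it we derive a dimension-free equivalence with ridge regression (Theorem 3.2). Under Euclidean distance, the reliability formula is accurate only for $T=o(\log n_0)$, where $n_0$ is the number of controls. Under Mahalanobis distance, the bias is smallest at about $2\log n_0/\log\log n_0$ periods.

We build on several earlier ideas. In rate-distortion theory, the best match in a random codebook is known to resemble a draw from an exponentially tilted law (Zamir and Rose, 2001; Dembo and Kontoyiannis, 2002). The preference of high-dimensional nearest neighbors for central points is known as hubness (Radovanović, Nanopoulos and Ivanović, 2010). The closest work on pair matching is Jin (2026). In fixed dimension, that paper controls imbalance through integration by parts and the stability of the optimal cost under changes of one unit. We use both devices.

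Section 2 sets up the framework. Section 3 treats the Gaussian linear case, and Section 4 treats the general model. Section 5 gives practical consequences, and Section 6 concludes. Proofs are in the appendices.

## 2 Framework

We observe $n_1$ treated units and $n_0$ controls in pre-treatment periods $t=0,\dots,T-1$ and one post-treatment period $t=T$. We condition on the treatment labels $Z$. The index $i$ refers to treated units and $j$ to controls, and $k$ may refer to either.

### 2.1 A Latent Structural Equation Model

Outcomes follow
$$Y_{k,t}=g_t(\theta_k)+\epsilon_{k,t}+\tau Z_k\mathbf 1(t=T). \tag{1}$$
The latent confounders $\theta_k\in\mathbb R^q$ are independent, with density $f_1$ among treated units and $f_0$ among controls. We write $\mathbb E_1$ for integration over $\theta\sim f_1$. The linear model is the case $g_t(\theta)=\beta_{0,t}+\beta_t^\top\theta$.

**Assumption 2.1 (Conditions on Errors).** The $\epsilon_{k,t}$ are i.i.d., sub-Gaussian and independent of the confounders. They have mean zero, variance $\sigma^2$, third moment $\kappa$, and $\omega^2:=\operatorname{Var}(\epsilon_{k,t}^2)>0$.

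### 2.2 Matching Estimators

Let $W_k$ be the vector of matched variables, and let $j(i)$ be the control matched to $i$.

**Definition 2.1 (Matching Algorithms).** *Nearest neighbor matching* with a fixed matrix $M\succ0$ lets $j(i)$ minimize $(W_i-W_j)^\top M(W_i-W_j)$, so controls may be reused. *Optimal pair matching* chooses an injection $i\mapsto j(i)$ that minimizes $\sum_i|W_i-W_{j(i)}|^p$, where $|\cdot|$ is the Euclidean norm and $p\in\{1,2\}$. Ties between injections are broken by i.i.d. continuous secondary costs on the pairs.

With $\bar Y_k$ denoting the pre-treatment average, the estimators are
$$\hat\tau=\frac1{n_1}\sum_i\big(Y_{i,T}-Y_{j(i),T}\big),\qquad \hat\tau_{\rm DiD}=\hat\tau-\frac1{n_1}\sum_i\big(\bar Y_i-\bar Y_{j(i)}\big).$$
They coincide if the pre-treatment outcomes are matched perfectly.

### 2.3 The Perfect Matching Benchmark

Consider the linear model with Gaussian errors, $q=1$, and $\theta\mid Z=z\sim N(\mu_z,\sigma_\theta^2)$. Let $\delta_\theta=\mu_1-\mu_0$. Perfect matching on all pre-treatment outcomes has bias
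$$\beta_T\delta_\theta(1-r_T),\qquad r_T=\frac{S_T}{S_T+\sigma^2},\qquad S_T=\sigma_\theta^2\sum_{t<T}\beta_t^2, \tag{2}$$
where $r_T$ is the reliability (Ge and Ham, 2025, Lemmas 4.1 and 4.2). This is of order $1/T$ when $S_T$ grows linearly, and it is zero when $\delta_\theta=0$.

## 3 Bias in the Gaussian Linear Case

This section concerns nearest neighbor matching. Suppose that $W\mid Z=z\sim N(m_z,\Sigma)$ in $\mathbb R^d$, with $\Sigma\succ0$ and $n_0\ge2$. The vector $W$ may contain covariates as well as pre-treatment outcomes.

### 3.1 An Exact Formula

Let $G_i$ be half the difference between the second smallest and the smallest squared $M$-distance from unit $i$ to the controls.

**Theorem 3.1 (Exact Bias of Nearest Neighbor Matching).** For every $n_0$, $d$, $\Sigma$ and $M$,
$$\mathbb E\big[W_{j(i)}-m_0\mid W_i\big]=\mathbb E\big[\exp\{-G_i(\Sigma M)^{-1}\}\mid W_i\big]\,(W_i-m_0).$$

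The proof is in Appendix A.1. The match is shrunk toward the control mean by an amount that depends on the gap to the second best match.

To evaluate this shrinkage, write $\Sigma^{1/2}M\Sigma^{1/2}=O\operatorname{diag}(s_1,\dots,s_d)O^\top$ with $O$ orthogonal. Let $\delta=O^\top\Sigma^{-1/2}(m_1-m_0)$ be the standardized imbalance before matching. The function $\mathsf k(a)=-\log(1-a)-a+a^2$ increases from $0$ to $\infty$ on $[0,1)$. Hence there is a unique $\lambda>0$ such that
$$\sum_{l=1}^d\mathsf k(a_l)=2\log n_0,\qquad a_l=\frac{s_l}{s_l+\lambda}. \tag{3}$$
We call $\mathrm{df}=\sum_la_l^2$ the effective number of matched variables.

**Theorem 3.2 (Matching as Ridge Regression).** The $l$-th coordinate of $O^\top\Sigma^{-1/2}\mathbb E[W_i-W_{j(i)}]$ equals $\ell_l\delta_l$, where $\ell_l\in[0,1]$ and
$$\big|\ell_l-(1-a_l)\big|\le\frac{C(1-a_l)}{\sqrt{\mathrm{df}}}+Ce^{-c\,\mathrm{df}}.$$
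The constants $C,c>0$ depend only on an upper bound for $|\delta|$. Moreover, $G_i/\lambda$ converges to a standard exponential law when $\mathrm{df}\to\infty$ with $|\delta|$ bounded.

The proof is in Appendix A.2. Suppose that $Y_T$ is jointly Gaussian with $W$ among the controls. Then matching shifts the mean control outcome by
$$\operatorname{Cov}(Y_T,W)\,(\Sigma+\lambda M^{-1})^{-1}(m_1-m_0),$$
up to an error of at most $C\operatorname{sd}(Y_T)/\sqrt{\mathrm{df}}$. This is the ridge regression adjustment. Equivalently, the algorithm behaves like perfect matching on variables that carry an extra measurement error with covariance $\lambda M^{-1}$.

### 3.2 Effective Reliability

Return to the model of Section 2.3 with $\delta_\theta\ne0$, and match on $T$ pre-treatment outcomes. Let $L_T=\mathbb E[\theta_i-\theta_{j(i)}]/\delta_\theta$ be the fraction of the latent imbalance that remains. The bias of $\hat\tau$ is $\beta_T\delta_\theta L_T$.

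**Corollary 3.1 (Effective Reliability and the Best Number of Periods).** Suppose that $S_T/T\to\bar S\in(0,\infty)$, and let $n_0,T\to\infty$.

1. Under Euclidean distance ($M=I$), if $\log T=o(\log n_0)$, then
$$L_T\sim\frac{\sigma^2+\lambda}{S_T+\sigma^2+\lambda}.$$
In this range, $L_T\sim1-r_T$ if and only if $T=o(\log n_0)$. If $T/\log n_0\to\infty$, then
$$L_T\sim\frac{\sigma^2}{\bar S}\sqrt{\frac{3}{4T\log n_0}}.$$

2. Under Mahalanobis distance ($M=\Sigma^{-1}$), $L_T\sim1-ar_T$, where $T\mathsf k(a)=2\log n_0$. In particular, $L_T\to1$ if $T/\log n_0\to\infty$. Furthermore,
$$\inf_TL_T\sim\frac{\sigma^2}{\bar S\,T_0},\qquad T_0=\frac{2\log n_0}{\log\log n_0},$$
and any choice of $T$ that asymptotically attains the infimum satisfies $T\sim T_0$.

The proof is in Appendix A.3. Under Mahalanobis distance, a very long history removes none of the latent imbalance, although its reliability tends to one.

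## 4 Full Bias-Variance Results in General Settings

We now study optimal pair matching on $W_k=(Y_{k,0},\dots,Y_{k,T-1})$ in model (1). Let
$$\pi(\theta)=\frac{n_1f_1(\theta)}{n_0f_0(\theta)}$$
be the odds of treatment. Limits are taken as $n_0\to\infty$, with $q$, $f_0$, $f_1$ and the error law fixed.

**Assumption 4.1 (Conditions on Latent Variables and Panel Size).**

1. The functions $\log f_0$ and $\log f_1$ have bounded first and second derivatives, and $\int e^{c|\theta|}f_0<\infty$ for some $c>0$.
2. The odds $\pi$ take values in a fixed compact subset of $(0,1)$.
3. The first three derivatives of $g_t$ are bounded uniformly in $t$. For some $c>0$ and all $\theta,\theta'$,
$$\frac1T\sum_{t<T}\{g_t(\theta)-g_t(\theta')\}^2\ge c|\theta-\theta'|^2.$$
4. $T/\log^7n_0\to\infty$, and $T\le n_0^\nu$ for some $\nu<4/\max(q,3)$.

Part 2 keeps the propensity score below one half. This excludes the local shortage of controls that makes pair matching inconsistent (Sävje, 2022). Parts 1 and 2 hold, for example, for two shifted logistic laws when $n_1/n_0$ is a sufficiently small constant. In the linear model with bounded loadings, part 3 follows from the condition $T^{-1}\sum_t\beta_t\beta_t^\top\to Q\succ0$ of Ge and Ham's Proposition 4.1.

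### 4.1 Which Controls Are Matched

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Define the realized volatility of a unit, and two functions of the odds, by
$$A_k=\frac1{\omega\sqrt T}\sum_{t<T}(\epsilon_{k,t}^2-\sigma^2),\qquad z(\theta)=\Phi^{-1}(\pi(\theta)),\qquad \Omega(\theta)=\frac{\varphi(z(\theta))}{\pi(\theta)}.$$

**Theorem 4.1 (The Matched Control Group).** Let $\mathcal S$ be the set of matched controls, and let $\mathcal S^*=\{j:A_j<z(\theta_j)\}$. Under Assumptions 2.1 and 4.1,
$$\mathbb E|\mathcal S\,\triangle\,\mathcal S^*|=o(n_0).$$

The proof is in Appendix B.2. At each value of $\theta$, the algorithm needs a fraction $\pi(\theta)$ of the controls. It takes those whose pre-treatment errors happened to be smallest in magnitude.

### 4.2 Bias and Sampling Distribution

Let $\bar g=T^{-1}\sum_{t<T}g_t$ and $Q(\theta)=T^{-1}\sum_{t<T}\nabla g_t(\theta)\nabla g_t(\theta)^\top$. For a function $\mu$ of the confounder, define
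$$\mathcal B(\mu)=\mathbb E_1\Big[\nabla\mu^\top Q^{-1}\Big(\underbrace{\frac\omega2\,\nabla z}_{\text{competition for controls}}-\underbrace{\frac\kappa\omega\,\Omega\,\nabla\bar g}_{\text{skewness}}\Big)\Big].$$
We write $o_1(x)$ for a random variable whose expected absolute value is $o(x)$.

**Theorem 4.2 (Bias and Distribution of Optimal Pair Matching).** Suppose that Assumptions 2.1 and 4.1 hold, and let $p\in\{1,2\}$. For any sequence of functions $\mu$ whose first three derivatives are uniformly bounded,
$$\frac1{n_1}\sum_i\{\mu(\theta_i)-\mu(\theta_{j(i)})\}=\frac{\mathcal B(\mu)}{\sqrt T}+o_1(T^{-1/2}). \tag{4}$$
Moreover,
$$\begin{aligned}\hat\tau-\tau&=\frac{\mathcal B(g_T)}{\sqrt T}+\sigma\sqrt{\frac2{n_1}}\,\mathcal Z+o_1(T^{-1/2}),\\ \hat\tau_{\rm DiD}-\tau&=\frac{\mathcal B(g_T-\bar g)-(\kappa/\omega)\,\mathbb E_1\Omega}{\sqrt T}+\sigma\sqrt{\frac2{n_1}}\,\mathcal Z+o_1(T^{-1/2}),\end{aligned}$$
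where $\mathcal Z$ has mean zero and variance one, and converges in law to $N(0,1)$.

The proof is in Appendix B.4. The two terms of $\mathcal B$ have different sources.

The first comes from competition. Quiet controls are scarcer where the odds of treatment are high, so treated units accept matches displaced toward lower odds. In the linear model with shifted logistic confounders and $\beta_T\neq0$, this term is nonzero, because $z$ is strictly monotone.

The second comes from skewness. If $\kappa>0$, a quiet control is one that avoided large positive shocks, so its pre-treatment errors have a negative average. The algorithm compensates by choosing a control with a higher latent outcome level. This difference becomes visible in the post-treatment period.

The variance $2\sigma^2/n_1$ agrees with the large-$T$ limit of Ge and Ham's formula, but the bias does not. Formula (2) suggests that the bias is negligible for inference once $T\gg\sqrt{n_1}$. In the setting of Theorem 4.2, suppose that $\mathcal B(g_T)$ is bounded away from zero. Then the normal interval for $\hat\tau$ with standard error $\sigma\sqrt{2/n_1}$ has nominal limiting coverage if and only if $T/n_1\to\infty$. Its coverage tends to zero if $T/n_1\to0$.

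### 4.3 Bias Without Confounding

**Corollary 4.1 (A Spurious Effect Under Random Assignment).** In the setting of Theorem 4.2, let $q=1$, $g_t(\theta)=\beta_{0,t}+\theta$, $f_1=f_0$ and $\tau=0$. Suppose that $n_1/n_0\to\alpha$ and $T=o(n_1)$. Then both $\sqrt T\hat\tau$ and $\sqrt T\hat\tau_{\rm DiD}$ converge in probability to
$$-\frac\kappa\omega\cdot\frac{\varphi(\Phi^{-1}(\alpha))}{\alpha}.$$
In every pre-treatment period, the expected difference between the treated and matched control means is $o(T^{-1/2})$.

The proof is in Appendix B.5. Here parallel trends holds and treatment is randomized, so unmatched DiD is unbiased. If $\kappa\ne0$, the matched estimate is nevertheless a diverging number of standard errors from zero. The magnitude of the limit increases as $\alpha$ decreases, so a larger ratio of controls to treated units makes the problem worse.

## 5 Determining What to Match

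### 5.1 Estimation Strategies

The leading bias can be removed without estimating $g_t$, $\pi$ or the error law. We adapt the split-panel jackknife of Dhaene and Jochmans (2015) to the rate $T^{-1/2}$. Let $\hat\tau_{\rm e}$ and $\hat\tau_{\rm o}$ be the estimators that match only on the even and only on the odd pre-treatment periods. Define
$$\tilde\tau=\frac{\sqrt2\,\hat\tau-\tfrac12(\hat\tau_{\rm e}+\hat\tau_{\rm o})}{\sqrt2-1}=\frac1{n_1}\sum_iY_{i,T}-\sum_jw_jY_{j,T},$$
where $w_j$ is the resulting weight on control $j$.

**Proposition 5.1 (Removing the Leading Bias).** Suppose that Assumptions 2.1 and 4.1 hold for the full panel and for both halves. Suppose also that the functions $Q$ and $\nabla\bar g$ of each half differ pointwise by $o(1)$ from those of the full panel. Then $\mathbb E\tilde\tau-\tau=o(T^{-1/2})$. If in addition $n_1=O(T)$, then
$$\frac{\tilde\tau-\tau}{\sigma\big(1/n_1+\sum_jw_j^2\big)^{1/2}}\xrightarrow{d}N(0,1).$$

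The proof is in Appendix B.5.

### 5.2 Practical Guidance

**Step 1: Choose the distance with the length of the history in mind.** By Corollary 3.1, nearest neighbor matching with Mahalanobis distance should use few periods or a few summaries. By Theorem 3.2, the observed gaps $G_i$ indicate the size of the implicit penalty $\lambda$.

**Step 2: Keep some pre-treatment periods out of the matching.** Corollary 4.1 shows that balance in the matched periods does not rule out bias. Theorem 4.2 applies to an unused period in the same way as to period $T$, so such a period provides a placebo check. If $g_t(\theta)=\beta_{0,t}+\theta$, differencing against unused periods is exactly unbiased, because their errors are independent of the matching.

**Step 3: Compare the full-panel and half-panel estimates.** Under the conditions of Proposition 5.1, halving the history multiplies the leading bias by $\sqrt2$.

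## 6 Discussion

Matches on a long history are necessarily inexact, and this inexactness determines the leading bias. With replacement, in the Gaussian model, it acts as additional measurement error. Without replacement, it selects controls by their realized volatility.

The results have limitations. Section 3 assumes Gaussian variables and a fixed distance, and it concerns only the bias. Section 4 assumes serially independent errors and a bounded score for the confounder, which excludes Gaussian $\theta$. It also leaves out separately matched covariates. The remainder in Theorem 4.2 may vanish slowly, so its constant is a leading-order description and should not be used as a numerical correction in short panels. Serial correlation and selection on transitory shocks are natural next questions.

## Appendix A: Proofs of Theoretical Results in Section 3

Write $n=n_0$ and apply the map $W\mapsto O^\top\Sigma^{-1/2}(W-m_0)$. The treated unit becomes $x\sim N(\delta,I)$, and the controls become independent $y_j\sim N(0,I)$. Half the squared distance is
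$$R_j=\tfrac12\sum_ls_l(x_l-y_{j,l})^2.$$
Let $y^*$ be the match, so that $G=R_{(2)}-R_{(1)}$. Throughout, $\mathcal E$ denotes an independent standard exponential variable.

### A.1 Proof of Theorem 3.1

We use a classical noncentral chi-square identity (Judge and Bock, 1978). For $u\sim N(m,1)$ and bounded measurable $F$,
$$\mathbb E[uF(u^2/2)]=m\,\mathbb E[F(u^2/2+\mathcal E)]. \tag{5}$$
To verify it, take $F(v)=e^{-\beta v}$. Both sides then equal $m(1+\beta)^{-1}\mathbb Ee^{-\beta u^2/2}$, and Laplace transforms determine finite signed measures.

Condition on $x$ and apply (5) to $u=x_l-y_{1,l}$. This gives
$$\begin{aligned}\mathbb E[x_l-y_l^*\mid x]&=n\,\mathbb E\big[(x_l-y_{1,l})\mathbf 1\{R_1<\min_{j\ge2}R_j\}\mid x\big]\\&=nx_l\,\mathbb P\big(R_1+s_l\mathcal E<\min_{j\ge2}R_j\mid x\big)\\&=x_l\,\mathbb P(G>s_l\mathcal E\mid x)=x_l\,\mathbb E[1-e^{-G/s_l}\mid x].\end{aligned} \tag{6}$$
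The theorem follows because $\Sigma^{1/2}O\operatorname{diag}(s_l)O^\top\Sigma^{-1/2}=\Sigma M$. ∎

### A.2 Proof of Theorem 3.2

The law of $G$ given $x$ depends only on the squares of the coordinates of $x$. Averaging (6) over $x$ and applying (5) again gives $\mathbb E[x_l-y_l^*]=\ell_l\delta_l$, with
$$\ell_l=\tilde{\mathbb E}[1-e^{-G/s_l}]\in[0,1].$$
Under $\tilde{\mathbb E}$, the square $x_l^2$ is replaced by $x_l^2+2\mathcal E$. The argument below applies to both the original and the modified law of $x$. We may assume that $\mathrm{df}\ge1$, since otherwise the bound is trivial.

**Step 1: The distance distribution.** Fix $x$, and let $F$ be the distribution function of $R=R_1$. Marginals of log-concave functions are log-concave (Prékopa, 1973), and $R$ is convex in $y_1$. Hence $F$ is log-concave. Its logarithmic derivative $\eta=F'/F$ is continuous and nonincreasing on $(0,\infty)$, with limits $\infty$ and $0$. For $\beta>0$, choose $r_\beta$ with $\eta(r_\beta)=\beta$.

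Tilt the law of $y_1$ by $e^{-\beta R}/Z_\beta$, where $Z_\beta=\mathbb E[e^{-\beta R}\mid x]$. The coordinates become independent $N(b_lx_l,1-b_l)$, with $b_l=\beta s_l/(1+\beta s_l)$. The relative entropy of the tilted law is
$$K_\beta=-\beta\,\mathbb E_\beta R-\log Z_\beta=\tfrac12\sum_l\mathsf k(b_l)+\tfrac12\Xi,\qquad \Xi=\sum_lb_l^2(x_l^2-1).$$
Under the tilt, the variable $\beta R+\mathcal E$ has variance
$$1+\sum_l\big\{b_l^2/2+b_l^2(1-b_l)x_l^2\big\}\le v^2:=1+\sum_lb_l^2(1+x_l^2).$$
Its density is $P(t)=e^{-t}F(t/\beta)/Z_\beta$, which is log-concave and has a mode at $\beta r_\beta$. The density is at most one, because it is a convolution with the exponential density. Its maximum is at least $3/(16v)$, by Chebyshev's inequality.

The mean of a unimodal law is within $\sqrt3$ standard deviations of any mode (Johnson and Rogers, 1951). Taking logarithms of $P(\beta r_\beta)$ therefore gives
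$$|-\log F(r_\beta)-K_\beta|\le1+\sqrt3v+\log(16v/3)\le5v. \tag{7}$$

**Step 2: The gap.** The variables $U_1=F(R_{(1)})$ and $U_2=F(R_{(2)})$ are uniform order statistics. Hence $\mathcal E^*=\log(U_2/U_1)$ is standard exponential. Since $\mathcal E^*=\int_{R_{(1)}}^{R_{(2)}}\eta$, we can write
$$G=\lambda\mathcal E^*e^{-u},\qquad \eta(R_{(2)})\le e^u/\lambda\le\eta(R_{(1)}).$$
We claim that
$$\mathbb P(|u|>t)\le Ce^{-ct^2\mathrm{df}},\qquad0<t\le1. \tag{8}$$

If $u>t$, take $\beta=e^t/\lambda$. Then $R_{(1)}<r_\beta$, so (7) gives $-\log U_1\ge K_\beta-5v$. If $u<-t$, take $\beta=e^{-t}/\lambda$. Then $R_{(2)}>r_\beta$, so $-\log U_2\le K_\beta+5v$.

For $|\log(\beta\lambda)|\le1$, each $b_l$ is within a factor $e$ of $a_l$, and
$$\frac{d}{d\log\beta}\,\frac12\sum_l\mathsf k(b_l)=\frac12\sum_lb_l^2(3-2b_l)\ge\frac{\mathrm{df}}{2e^2}.$$
Also $5v\le C\sqrt{\mathrm{df}}+|\Xi|$. By (3), either event therefore implies
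$$|\log nU_1|+|\log nU_2|+2|\Xi|\ge\frac{t\,\mathrm{df}}{2e^2}-C\sqrt{\mathrm{df}}.$$
We have $\mathbb P(nU_1<e^{-w})\le e^{-w}$ and $\mathbb P(nU_2>e^w)\le2e^{-w}$. Bernstein's inequality gives
$$\mathbb P(|\Xi|>w)\le C\exp\{-c\min(w^2/\mathrm{df},w)\}.$$
The shift $\delta$ and the extra term $2\mathcal E$ affect only these constants. This proves (8) when $t\sqrt{\mathrm{df}}$ exceeds a large constant, and (8) is trivial otherwise. The limit law of $G/\lambda$ follows.

**Step 3: Conclusion.** With $\vartheta=\lambda/s_l$, we have $\mathbb E[1-e^{-\vartheta\mathcal E^*}]=1-a_l$. On $\{|u|\le1\}$,
$$|e^{-G/s_l}-e^{-\vartheta\mathcal E^*}|\le|u|\min(1,e\vartheta\mathcal E^*).$$
By (8) and the Cauchy–Schwarz inequality, this contributes at most $C\min(1,\vartheta)/\sqrt{\mathrm{df}}$, and $\min(1,\vartheta)\le2(1-a_l)$. The event $\{|u|>1\}$ contributes at most $Ce^{-c\,\mathrm{df}}$. ∎

### A.3 Proof of Corollary 3.1

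Let $B=(\beta_0,\dots,\beta_{T-1})^\top$. Then $\Sigma=\sigma_\theta^2BB^\top+\sigma^2I$, $m_1-m_0=B\delta_\theta$ and $|\delta|\le|\delta_\theta|/\sigma_\theta$. For both distances we can take the first column of $O$ parallel to $B$. Among controls,
$$\mathbb E[\theta\mid W]=\mu_0+\sigma_\theta^2B^\top\Sigma^{-1}(W-m_0).$$
Hence $L_T=1-r_T(1-\ell_1)\ge1-r_T$.

Since $1-r_Ta_1\ge\max(1-a_1,c/T)$, Theorem 3.2 gives $L_T\sim1-r_Ta_1$ provided that
$$\mathrm{df}\to\infty\quad\text{and}\quad e^{-c\,\mathrm{df}}=o(1-r_Ta_1). \tag{9}$$

*Euclidean distance.* Here $s_1=S_T+\sigma^2$, and the other $a_l$ equal $a=\sigma^2/(\sigma^2+\lambda)$. We have $\mathsf k(a)\le\mathsf k(a_1)\le\mathsf k(a)+\log T+C$, so (3) gives $T\mathsf k(a)\sim2\log n$.

If $a\ge1/2$, then $\mathrm{df}\ge T/4$. Otherwise $\mathsf k(a)\le Ca^2$, so $\mathrm{df}\ge c\log n$. Thus (9) holds, and the first formula follows. Next, $\lambda\to0$ if and only if $a\to1$, which is equivalent to $T=o(\log n)$. If $T/\log n\to\infty$, then $\mathsf k(a)\sim3a^2/2$ gives $\lambda\sim\sigma^2\sqrt{3T/(4\log n)}$. This proves part 1.

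*Mahalanobis distance.* All $a_l$ equal $a$. If $a\ge1/2$, then $\mathrm{df}\ge T/4$. Otherwise $\mathrm{df}\ge c\log n$ and $1-ar_T\ge1/2$. So (9) holds again.

Equation (3) reads $1-a=n^{-2/T}e^{-a(1-a)}$. For $T\sim xT_0$ with fixed $x<1$, this is $o(1/T_0)$, so $L_T\sim\sigma^2/(\bar SxT_0)$. For $T\ge xT_0$ with fixed $x>1$, we have $n^{-2/T}\ge(\log n)^{-1/x}$, so $T_0L_T\to\infty$. Together with $L_T\ge1-r_T$, these facts prove part 2. ∎

## Appendix B: Proofs of Theoretical Results in Sections 4 and 5

### B.1 Preliminaries

Write $n=n_0$, $g=(g_0,\dots,g_{T-1})$ and $\epsilon_k=(\epsilon_{k,0},\dots,\epsilon_{k,T-1})$. Define
$$\Delta_{ij}=\theta_i-\theta_j,\qquad\rho(u)=\min(|u|,|u|^2),\qquad\xi_{kl}=\frac{2\,\epsilon_k\cdot\epsilon_l}{\omega\sqrt T}\quad(k\ne l).$$
The variance of $\xi_{kl}$ is $\varsigma^2=4\sigma^4/\omega^2$. Let $N=nT^{-q/4}$ and $b=\varsigma\sqrt{2\log N}$. By Assumption 4.1, $N\ge n^c$ for some $c>0$.

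Let $D_{ij}=|W_i-W_j|^2$ and $D_0=2\sigma^2T$. Set $h(D)=D$ if $p=2$, and $h(D)=2\sqrt{D_0D}-D_0$ if $p=1$. In both cases $h$ is increasing and concave, and
$$D-(D-D_0)^2/D_0\le h(D)\le D.$$
Every treated unit is matched, so the optimal matching is unchanged if we use the costs
$$c_{ij}=\frac{h(D_{ij})-D_0}{\omega\sqrt T}-A_i+b.$$
Let $V(I)$ be the optimal total of these costs for a set $I$ of treated units.

For a large constant $K$, let $\mathcal G$ be the event that the following hold for all units and periods:

- $|\theta_k|\le K\log n$.
- $|\epsilon_{k,t}|$, $|A_k|$ and $|\xi_{kl}|$ are at most $K\sqrt{\log n}$.
- $|w\cdot\epsilon_k|\le K|w|\sqrt{\log n}$ for every $w$ of the form $g(\theta_l)-g(\theta_m)$, $\Gamma(\theta_l)$ or $\Gamma(\theta_l)-\Gamma(\theta_m)$. Here $\Gamma$ is the deterministic map defined in Appendix B.4.

Sub-Gaussian bounds, Bernstein's inequality and a union bound make $\mathbb P(\mathcal G^c)$ smaller than any prescribed power of $1/n$. All costs and statistics below have second moments bounded by a fixed power of $n$. We may therefore ignore $\mathcal G^c$ in their expectations.

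On $\mathcal G$, uniformly over pairs and for some $c_1>0$,
$$2c_1\sqrt T\rho(\Delta_{ij})-o(1)\le c_{ij}-(A_j+b-\xi_{ij})\le C\sqrt T|\Delta_{ij}|^2+o(1). \tag{10}$$
To see this, let $L=|g(\theta_i)-g(\theta_j)|^2\asymp T|\Delta_{ij}|^2$ and
$$e=\omega\sqrt T(A_i+A_j-\xi_{ij})=O(\sqrt{T\log n}).$$
Then $|\epsilon_i-\epsilon_j|^2=D_0+e$, and the bound on the cross term gives
$$|D_{ij}-(D_0+e+L)|\le L/2+C\log n.$$
The upper bound in (10) follows from $h(D)\le D$. For the lower bound, put $D'=D_0+e-C\log n$. Then $h(D')\ge D_0+e-C'\log n$. By concavity,
$$h(D'+L/2)-h(D')\ge\frac{cL}{\sqrt{1+L/T}}\ge c'T\rho(\Delta_{ij}).$$

### B.2 The Optimal Cost and Proof of Theorem 4.1

We need to allow perturbations of the treated population. For a function $u$ with values in $(0,1)$, let
$$J(u)=-\int\varphi(\Phi^{-1}(u))\,f_0.$$

**Lemma B.1.** Suppose that the treated confounders are independent and that their densities sum to $nuf_0$. Suppose that the functions $u=u_n$ are uniformly Lipschitz and take values in a fixed compact subset of $(0,1)$. Let $z_u=\Phi^{-1}(u)$ and $\mathcal S^*=\{j:A_j<z_u(\theta_j)\}$. Then
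$$V=nJ(u)+o_1(n),\qquad\sqrt T\sum_i\rho(\Delta_{i,j(i)})=o_1(n),\qquad|\mathcal S\triangle\mathcal S^*|=o_1(n).$$

Theorem 4.1 is the case $u=\pi$.

*Proof.* By the central limit theorem and uniform integrability, uniformly for $x$ in compact sets,
$$\mathbb P(A_j<x)\to\Phi(x),\qquad\mathbb E[A_j\mathbf 1(A_j<x)]\to-\varphi(x). \tag{11}$$

**Part 1: A lower bound.** Let
$$\Upsilon_i=\max_j\big(\xi_{ij}-b-c_1\sqrt T\rho(\Delta_{ij})\big)_+,\qquad t=b/\varsigma^2\asymp\sqrt{\log n}.$$
Products of errors are sub-exponential, so
$$\mathbb Ee^{t(\xi_{ij}-b)}=\exp\{t^2\varsigma^2/2-tb+O(t^3/\sqrt T)\}\le C/N.$$
The density $f_0$ is bounded, because its logarithm is Lipschitz. Hence $\mathbb Ee^{-tc_1\sqrt T\rho(\Delta_{ij})}\le CT^{-q/4}$. Since $\xi_{ij}$ and $\Delta_{ij}$ are independent, summing over $j$ gives $\mathbb Ee^{t\Upsilon_i}\le C$. Thus $\mathbb E\Upsilon_i\le C/t\to0$.

By (10), the optimal matching therefore satisfies
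$$V\ge\sum_{j\in\mathcal S}A_j+c_1\sqrt T\sum_i\rho(\Delta_{i,j(i)})-o_1(n).$$
With $z_k=z_u(\theta_k)$, we have the identity
$$\sum_{j\in\mathcal S}A_j=\sum_{j\in\mathcal S}z_j-\sum_j(z_j-A_j)_++\sum_{j\in\mathcal S\triangle\mathcal S^*}|A_j-z_j|.$$
Also $|z_j-z_i|\le C|\Delta_{ij}|\le\frac{c_1}2\sqrt T\rho(\Delta_{ij})+o(1)$. Consequently
$$V\ge\Lambda+\frac{c_1}2\sqrt T\sum_i\rho(\Delta_{i,j(i)})+\sum_{j\in\mathcal S\triangle\mathcal S^*}|A_j-z_j|-o_1(n), \tag{12}$$
where $\Lambda=\sum_iz_i-\sum_j(z_j-A_j)_+$. This is a sum of independent terms with bounded variances. By (11), $\mathbb E(x-A_j)_+\to x\Phi(x)+\varphi(x)$, so $\Lambda=nJ(u)+o_1(n)$.

**Part 2: An upper bound.** We construct a matching with expected cost at most $nJ(u)+o(n)$. Divide $[-K\log n,K\log n]^q$ dyadically into cells of side $\ell\asymp T^{-1/4}/\log n$. The number of cells is
$$\mathcal N=O\big((n/N)\log^{2q}n\big).$$

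For any cube, let $M_1$, $M_0$ and $M^*$ count its treated units, its controls and its members of $\mathcal S^*$. Take a fixed $s>0$ with $e^s\sup u\le1$. Then
$$\mathbb Ee^{s(M_1-M_0)}\le\exp\{(e^s-1)\mathbb EM_1-(1-e^{-s})\mathbb EM_0\}\le1,$$
and so
$$\mathbb E(M_1-M_0)_+\le C. \tag{13}$$

The construction has two stages. In each cell, first select the $\min(M_0,M_1)$ controls with the smallest values of $A_j-z_j$. In index order, each treated unit of the cell takes the remaining selected control that maximizes $\xi_{ij}$, as long as one remains. Then move up the dyadic levels. In each cube, match as many remaining treated units as possible to unused controls. We bound each term of (10) for this matching.

*Distances.* Pairs formed in the first stage contribute $O(n\sqrt T\ell^2)=o(n)$. After a cube is processed, it has $(M_1-M_0)_+$ unmatched treated units. By (13), the units passed up from cubes of side $\ell'$ contribute at most $C(\log n/\ell')^q\sqrt T\ell'^2$ in expectation at the next level. The sum over levels is at most $(\sqrt T+T^{q/4})\log^Cn=o(n)$.

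*Volatilities.* In a cell, the selected set differs from $\mathcal S^*$ in at most $|M_1-M^*|$ elements. By (11) and the Cauchy–Schwarz inequality,
$$\sum_{\text{cells}}\mathbb E|M_1-M^*|\le o(n)+\sqrt{2n\mathcal N}=o(n).$$
The second stage adds $O(\mathcal N)$ controls in expectation. Since $\mathbb E\sum_jA_j^2=n$, the Cauchy–Schwarz inequality shows that the expected sum of $A_j$ over matched controls is
$$\mathbb E\sum_{j\in\mathcal S^*}A_j+o(n)=nJ(u)+o(n).$$

*Cross terms.* On $\mathcal G$, every $b-\xi_{ij}$ is $O(\sqrt{\log n})$. Second-stage pairs therefore contribute $o(n)$. So do first-stage choices made among fewer than $k_0=\lceil N/\log^{2q+1}n\rceil$ controls, since there are at most $\mathcal Nk_0=O(n/\log n)$ of them.

For any other choice, condition on all confounders, all control errors, and the errors of the earlier treated units. The candidate set is then fixed, and $\epsilon_i$ has its original law. Suppose that the control errors satisfy the bounds in $\mathcal G$. We claim that the conditional mean of $\max_j\xi_{ij}$ is at least $b-o(1)$.

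We first replace $\epsilon_i$ by a $N(0,\sigma^2I)$ vector, following Chatterjee (2005). The function $s^{-1}\log\sum_je^{s\xi_{ij}}$ is within $s^{-1}\log n$ of the maximum. Its third derivative in each coordinate of $\epsilon_i$ is at most $Cs^2(\log n/T)^{3/2}$ in absolute value. Replacing the coordinates one at a time and using Taylor's theorem changes the expected maximum by at most
$$C\Big(\frac{\log n}s+\frac{s^2\log^{3/2}n}{\sqrt T}\Big).$$
For $s=(T/\log n)^{1/6}$, this is $O\big((\log^7n/T)^{1/6}\big)=o(1)$.

For Gaussian $\epsilon_i$ and distinct candidates $j,j'$, we have $\mathbb E(\xi_{ij}-\xi_{ij'})^2\ge2\varsigma^2(1-C\sqrt{\log n/T})$. The Sudakov–Fernique inequality states that a centered Gaussian vector with larger mean squared increments has a larger expected maximum. Comparison with $k_0$ independent normal variables gives
$$\mathbb E\max_j\xi_{ij}\ge\varsigma\big(1-C\sqrt{\log n/T}\big)\big(\sqrt{2\log k_0}-o(1)\big)=b-o(1).$$
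This proves the claim, and hence $\mathbb EV\le nJ(u)+o(n)$.

**Part 3: Conclusion.** Comparing the upper bound with (12) shows that $V-\Lambda$ and both nonnegative sums in (12) are $o_1(n)$. For any $\eta>0$,
$$|\mathcal S\triangle\mathcal S^*|\le\eta^{-1}\sum_{j\in\mathcal S\triangle\mathcal S^*}|A_j-z_j|+\#\{j:|A_j-z_j|\le\eta\}.$$
By (11), the last count has expectation at most $(\eta+o(1))n$. Letting $\eta\to0$ completes the proof. ∎

### B.3 The Marginal Cost of a Treated Unit

The following facts about assignments are classical (see Shapley, 1962). We include the short argument.

**Lemma B.2.** Let $I\subset I'$ and $i\notin I'$, with $|I'|<n$. Then
$$V(I\cup i)-V(I)\le V(I'\cup i)-V(I').$$
Moreover, the controls matched for $I\cup i$ are those matched for $I$, together with one more.

*Proof.* Overlay the optimal matchings of $I'\cup i$ and $I$. The component of $i$ is an alternating path that ends at a control, and all of its other treated units lie in $I$. Exchanging the two matchings along this path gives matchings of $I\cup i$ and $I'$ with the same combined cost. This proves the inequality.

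If $I'=I$, both new matchings must be optimal, including for the secondary costs. The new matching of $I\cup i$ uses the controls matched for $I$ and the endpoint of the path. ∎

Now let $I$ be the actual treated sample. Let $\mathcal F$ contain the confounders, errors and secondary costs that do not involve treated unit 1. Define
$$m(\theta)=\mathbb E[V(I)-V(I\setminus1)\mid\mathcal F,\ \theta_1=\theta].$$

**Lemma B.3.** For uniformly bounded and uniformly Lipschitz functions $\psi=\psi_n$,
$$\mathbb E_1[\psi(m-z)]=o_1(1).$$

*Proof.* The derivative of $u\mapsto-\varphi(\Phi^{-1}(u))$ is $\Phi^{-1}(u)$, and its second derivative is bounded on compact subsets of $(0,1)$.

Suppose first that $\psi\ge1$. For a small $\eta>0$, add $\lfloor\eta n\rfloor$ independent treated units with density $\psi f_1/\mathbb E_1\psi$ to $I\setminus1$. Call the result $I^+$. By Lemma B.2, the cost of adding them together is at least the sum of the costs of adding each alone. Therefore
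$$\lfloor\eta n\rfloor\frac{\mathbb E_1[\psi m]}{\mathbb E_1\psi}\le\mathbb E[V(I^+)\mid\mathcal F]-V(I\setminus1)=\eta n\Big\{\frac{\mathbb E_1[\psi z]}{\mathbb E_1\psi}+O(\eta)\Big\}+o_1(n).$$
The equality applies Lemma B.1 to both samples. Letting $n\to\infty$ and then $\eta\to0$ gives
$$\big(\mathbb E_1[\psi(m-z)]\big)_+=o_1(1). \tag{14}$$

Next remove $\lfloor\eta n\rfloor$ units from $I$, and call the result $I^-$. Lemma B.2, exchangeability and Lemma B.1 give
$$\lfloor\eta n\rfloor\,\mathbb E[\mathbb E_1m]\ge\mathbb EV(I)-\mathbb EV(I^-)=\eta n\{\mathbb E_1z+O(\eta)\}+o(n).$$
Together with (14) for $\psi=1$, this shows that $\mathbb E_1[m-z]=o_1(1)$.

Finally, if $|\psi|\le C_0$, apply (14) to $C_0+1+\psi$ and to $C_0+1-\psi$. ∎

### B.4 Proof of Theorem 4.2

Assumption 4.1 gives $Q\succeq cI$. Define
$$v=Q^{-1}\nabla\mu,\qquad\Gamma=(\nabla g_t^\top v)_{t<T},\qquad\psi=\frac{\operatorname{div}(f_1v)}{f_1},\qquad\zeta_k=\frac{\Gamma(\theta_k)\cdot\epsilon_k}{\sqrt T}.$$
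The function $\psi$ and the entries of $\Gamma$ are uniformly bounded and uniformly Lipschitz. Let $H_i$ be the derivative of the cost of the pair $(i,j(i))$ when $\theta_i$ moves in direction $v(\theta_i)$:
$$H_i=\frac2{\omega\sqrt T}\,h'(D_{i,j(i)})\,\Gamma(\theta_i)\cdot(W_i-W_{j(i)}).$$

**Step 1: Integration by parts.** As a function of $\theta_1$, $V(I)$ is a minimum of finitely many locally Lipschitz functions. Its gradient therefore equals that of the minimizing function almost everywhere. Hence $H_1=v(\theta_1)\cdot\nabla_{\theta_1}V(I)$ almost surely.

Both $V(I)$ and its gradient grow at most polynomially in $\theta_1$, and $f_1$ has an exponential moment. Integration by parts, Lemma B.3 and a second integration by parts give
$$\mathbb E[H_1\mid\mathcal F]=-\mathbb E_1[\psi m]=\gamma+o_1(1),\qquad\gamma:=\mathbb E_1[v\cdot\nabla z]. \tag{15}$$

**Step 2: Expansion within a pair.** Write $j=j(i)$ and $\Delta=\Delta_{ij}$. A function with bounded gradient and Hessian has first-order Taylor remainder $O(\rho(\Delta))$. Thus
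$$\frac1T\,\Gamma(\theta_i)\cdot\{g(\theta_i)-g(\theta_j)\}=\nabla\mu(\theta_i)\cdot\Delta+O(\rho(\Delta))=\mu(\theta_i)-\mu(\theta_j)+O(\rho(\Delta)).$$
On $\mathcal G$ we also have
$$\begin{aligned}T^{-1/2}\,\Gamma(\theta_i)\cdot\epsilon_j&=\zeta_j+O(\sqrt{\log n}\,|\Delta|),\\ T^{-1/2}\,|\Gamma(\theta_i)\cdot(W_i-W_j)|&\le C(\sqrt T|\Delta|+\sqrt{\log n}),\\ |h'(D_{ij})-1|&\le C\{\min(1,|\Delta|^2)+\sqrt{\log n/T}\}.\end{aligned}$$
Since $\sqrt{\log n}\,|\Delta|\le\sqrt T\rho(\Delta)+o(1)$, these bounds combine to give
$$\sqrt T\{\mu(\theta_i)-\mu(\theta_j)\}=\frac\omega2H_i-\zeta_i+\zeta_j+O(\sqrt T\rho(\Delta))+o(1). \tag{16}$$
By Lemma B.1 and exchangeability, $\sqrt T\,\mathbb E\rho(\Delta)\to0$. Since $|\Delta|\le\rho(\Delta)+\sqrt{\rho(\Delta)}$, the same bounds show that
$$\mathbb E|H_1|\le CT^{1/4}. \tag{17}$$

**Step 3: The errors of the matched controls.** The $\zeta_k$ are independent and centered, with bounded variances. Their average over the treated units is therefore $o_1(1)$. By Theorem 4.1 and the Cauchy–Schwarz inequality,
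$$\sum_{j\in\mathcal S}\zeta_j=\sum_{j\in\mathcal S^*}\zeta_j+o_1(n).$$

Given $\theta_j$, the covariance of $\zeta_j$ and $A_j$ is $(\kappa/\omega)\nabla\bar g^\top v$. Apply the bivariate central limit theorem along subsequences on which the covariance matrix and $z(\theta_j)$ converge. With uniform integrability, it gives
$$\mathbb E[\zeta_j\mathbf 1\{A_j<z(\theta_j)\}\mid\theta_j]=-\frac\kappa\omega\,\varphi(z)\,\nabla\bar g^\top v+o(1),$$
with a bounded remainder. Dominated convergence, Chebyshev's inequality and the relation $n_0f_0=n_1f_1/\pi$ now yield
$$\frac1{n_1}\sum_{j\in\mathcal S}\zeta_j=-\frac\kappa\omega\,\mathbb E_1[\Omega\,\nabla\bar g^\top v]+o_1(1). \tag{18}$$
The same argument with $\Gamma$ replaced by $(1,\dots,1)$ gives, for the average pre-treatment errors $\bar\epsilon_k$,
$$\frac{\sqrt T}{n_1}\sum_i(\bar\epsilon_i-\bar\epsilon_{j(i)})=\frac\kappa\omega\,\mathbb E_1\Omega+o_1(1). \tag{19}$$

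**Step 4: Concentration.** Let
$$X=\frac{\sqrt T}{n_1}\sum_i\{\mu(\theta_i)-\mu(\theta_{j(i)})\}-\mathcal B(\mu).$$
By (16) and (18),
$$X=\frac\omega{2n_1}\sum_i(H_i-\gamma)+o_1(1).$$
Let $\chi(x)=\max(-1,\min(x,1))$. By exchangeability of the treated units,
$$\mathbb E[X\chi(X)]=\frac\omega2\,\mathbb E[(H_1-\gamma)\chi(X)]+o(1).$$

Define $X'$ like $X$, with the same normalization, from the optimal matching of $I\setminus1$. By Lemma B.2, the two sums differ by one treated unit and one control. Hence $|X-X'|\le C\sqrt T\log n/n$ on $\mathcal G$. By (17), replacing $\chi(X)$ by $\chi(X')$ on the right side costs $O(T^{3/4}\log n/n)=o(1)$.

The variable $X'$ is $\mathcal F$-measurable, so (15) gives $\mathbb E[(H_1-\gamma)\chi(X')]=o(1)$. Thus $\mathbb E\min(|X|,X^2)\to0$, which implies $\mathbb E|X|\to0$. This proves (4).

**Step 5: The estimators.** Let
$$\mathcal Z=\frac{1}{\sigma\sqrt{2n_1}}\sum_i(\epsilon_{i,T}-\epsilon_{j(i),T}).$$
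The post-treatment errors are independent of the matching, and no control is reused. Hence $\mathcal Z$ is a standardized sum of $n_1$ i.i.d. variables. The expansion of $\hat\tau$ follows from (4) with $\mu=g_T$. The expansion of $\hat\tau_{\rm DiD}$ follows from (4) with $\mu=g_T-\bar g$, together with (19). ∎

### B.5 Proofs of Corollary 4.1 and Proposition 5.1

*Proof of Corollary 4.1.* Here $Q=1$, $\nabla\bar g=1$ and $\nabla z=0$. Therefore $\mathcal B(g_T)=\mathcal B(\bar g)=-(\kappa/\omega)\Omega$ and $\mathcal B(g_T-\bar g)=0$. Theorem 4.2 gives both limits.

Adding (4) for $\mu=\bar g$ to (19) divided by $\sqrt T$ shows that the matched difference in $\bar Y$ is $o_1(T^{-1/2})$. The intercepts cancel from all distances, so the pre-treatment periods are exchangeable. Each period thus has the same expected difference as their average. ∎

*Proof of Proposition 5.1.* By dominated convergence, the constant $\mathcal B(g_T)$ of each half differs by $o(1)$ from that of the full panel. By Theorem 4.2, each half-panel estimator has leading bias $\sqrt2\,\mathcal B(g_T)/\sqrt T$. These terms cancel in $\tilde\tau$, so
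$$\tilde\tau-\tau=\frac1{n_1}\sum_i\epsilon_{i,T}-\sum_jw_j\epsilon_{j,T}+o_1(T^{-1/2}).$$
The weights are independent of the post-treatment errors and satisfy $|w_j|\le C/n_1$. Taking expectations proves the first claim. Lyapunov's theorem, applied conditionally on the weights, proves the second. ∎
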